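\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Which Allocations Does PASM Learn? The Limits of Sampled Policy Gradient with a Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PASM is a federated policy gradient method for resource allocation in vehicle-to-everything (V2X) networks. It scales the steps of an inexact ADMM by the second moment of the Lagrange multipliers. We show that this scaling changes what the agents learn. For tabular softmax policies, nonnegative team rewards and one trajectory per episode, we prove under a reachability condition that PASM generically converges almost surely to a deterministic allocation, and we identify all its possible limits. They are the allocations whose mean return exceeds the expected utility of every single deviation, for an explicit concave utility. This utility is bounded, by about $\epsilon\sqrt{K/(1-\beta)}$ for $K$ agents, regularizer $\epsilon$ and averaging constant $\beta$. Any allocation with returns above this level is a possible limit, however large the gain from deviating. In large networks with a fixed step size per link, the limit performs like a uniformly random allocation, even without interference. The results also cover RMSProp and Adam without bias correction. Applying the second moment one round later, before the local step, removes the spurious limits.
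\end{abstract}

\section{Introduction}
Vehicle-to-vehicle (V2V) links that share spectrum must choose their sub-channels and powers from local measurements. Xu, Zhou and Li \cite{xu} train them by federated reinforcement learning. In their algorithm, PASM, each link estimates a policy gradient (PG) from a common reward and takes an inexact step of the alternating direction method of multipliers (ADMM). The server then rescales the Lagrange multipliers by their second moment. With exact gradients and suitable parameters, they prove that the aggregate PG tends to zero.

The gradient of a softmax policy tends to zero near every deterministic allocation, including the worst one. Stationarity therefore says little about what is learned. Moreover, the implemented algorithm samples one trajectory per episode, and that sample enters both the multiplier and the second moment that divides it. This raises the question studied here: does the second moment affect only the speed of learning, or does it change the allocations that can be learned?

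\subsection{Related works}
Without a second moment, softmax PG is robust to sampling. It finds the best arm of a bandit almost surely \cite{mei23}, at any constant learning rate \cite{mei24}, and this extends to finite-horizon decision processes \cite{robertson}. In contrast, the classical two-armed bandit algorithm with constant gain \cite{lpt} and natural PG with an unsuitable baseline \cite{chung} can commit to a wrong action. For several agents, PG has been studied in potential games \cite{leonardos,zhang}. Li, Lai and Wang \cite{llw} recently showed that sampled softmax PG with a common reward and decreasing steps can converge to a suboptimal strict Nash equilibrium. Such traps belong to the game. The ones found below are created by the optimizer and need not be equilibria.

Reddi, Kale and Kumar \cite{reddi} discovered that Adam \cite{adam} can fail because it damps rare large gradients, and Dereich and Jentzen \cite{dj} describe its limits through a modified vector field. The same damping drives our results. The closest work is that of Kar \cite{kar}, who shows that it biases the probabilities of rare tokens in supervised softmax models. He computes the fixed point of RMSProp for one coordinate with periodic arrivals, no momentum, $\epsilon=0$ and a probability held constant over each period. In PG the arrivals are random and are generated by the policy, so the bias can reinforce itself. Positive results include analyses of Adam under a smoothness condition that covers softmax bandits \cite{vaswani} and of preconditioned stochastic ADMM for supervised learning \cite{pisa}. To our knowledge, the limits of sampled PG with a second moment have not been determined, even for one agent with two actions.

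\subsection{Contribution}
There are three main results, all for tabular policies.
\begin{itemize}
\item We give a necessary and sufficient condition for an allocation to be a limit of sampled PASM with positive probability, and we prove almost sure convergence to such an allocation (Theorem \ref{main}). No step size is required to be small. The condition also applies when a baseline is subtracted.
\item We show that in a large network with a fixed step size per link, the return of the limit is within $O(K^{-\nu})$ of that of random allocation, for some $\nu>0$ (Theorem \ref{large}). It is known that a team reward becomes less informative as the team grows \cite{radke}. Here the loss persists after infinitely many episodes.
\item We show that the spurious limits disappear if the second moment is delayed and applied before the local step (Corollary \ref{repair}). This ordering is borrowed from ADOPT \cite{adopt}.
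\end{itemize}

\subsection{Organization}
Section \ref{model} sets up the model. Section \ref{limits} characterizes the limits, and Section \ref{networks} treats large networks. Section \ref{examples} works out examples and Section \ref{conclusion} concludes. The main proofs are in the appendices.

\section{System model and problem formulation}\label{model}
There are $K$ agents, one per V2V link, and an episode has $T$ slots. In each slot agent $k$ receives an observation from a finite set $\cZ_k$ and selects one of $M\ge2$ actions in $\cA$, that is, a sub-channel and a power level. As in \cite{xu}, an observation includes the agent index and the remaining time. Hence the sets $\cZ_k$ are disjoint, and each $z\in\cZ:=\bigcup_k\cZ_k$ occurs at most once per episode. Let $I_z$ indicate that it occurs. All agents receive the same bounded random return $R$. The environment restarts independently in each episode and is otherwise arbitrary.

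The shared model is the softmax policy $\pi(a|z)\propto\exp\theta(z,a)$, with expected return $\phi(\pi):=\E_\pi R$. An \emph{allocation} is a deterministic policy $d\in\cD:=\cA^{\cZ}$. We may generate an episode by first drawing a table $\ba\in\cD$ with independent entries $\ba(z)\sim\pi(\cdot|z)$ and then following it. The notation $\E_\pi[\,\cdot\mid\ba(z)=b]$ means that the entry at $z$ is set to $b$.

Let $d^{z,b}$ be $d$ with its entry at $z$ replaced by $b$. The episodes under $d$ and $d^{z,b}$ agree until $z$ occurs. Thus $z$ has the same probability under both, and
\begin{equation}\label{dev}
\phi(d^{z,b})-\phi(d)=\E_{d^{z,b}}[RI_z]-\E_d[RI_z].
\end{equation}
We call $d$ \emph{locally optimal} if \eqref{dev} is never positive. Every Nash allocation is locally optimal, and the two notions coincide for $T=1$.

In episode $j$, the sampled PG is
\begin{equation}\label{pg}
g^j(z,a)=X_z^j\big(\mathbf{1}\{\ba^j(z)=a\}-\pi^j(a|z)\big),\qquad X_z:=\big(R-V_z(\pi)\big)I_z .
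\end{equation}
Here $V_z$ is an optional baseline, continuous on the compact set of all policies. The estimator of \cite{xu} has $V=0$, and its rewards are nonnegative. We fix $G$ with $|X_z|\le G$. Our problem is to find the limits of $\pi^j$.

\section{The limits of sampled PASM}\label{limits}
\subsection{Inexact ADMM in scalar form}
Let $\boldsymbol{g}_k^j$ equal \eqref{pg} on $\cZ_k\times\cA$ and zero elsewhere. It is an ascent direction, so its sign is opposite to that in \cite{xu}. With penalty $\rho>0$, a common proximal constant $r\ge0$, $\beta\in(0,1)$ and $\epsilon>0$, PASM starts from zero and performs the entrywise updates
\begin{equation}\label{pasm}
\begin{aligned}
\bth_k^{j+1}&=\bth_c^j-\frac{\bla_k^j-\boldsymbol{g}_k^j}{\rho+r},&
\bla_k^{j+1}&=\bla_k^j+\rho(\bth_k^{j+1}-\bth_c^j),\\
\mathbf{v}^{j+1}&=\beta\mathbf{v}^j+\frac{1-\beta}{K}\sum_k(\bla_k^{j+1})^2,\quad&
\bth_c^{j+1}&=\frac1K\sum_k\Big(\bth_k^{j+1}+\frac{\bla_k^{j+1}}{\rho(\sqrt{\mathbf{v}^{j+1}}+\epsilon)}\Big).
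\end{aligned}
\end{equation}
The policy $\pi^j$ has parameter $\bth_c^j$. In a given coordinate only one agent has a nonzero multiplier. Call it $m^j$, and put $s^j=\sqrt{Kv^j}$. Then that coordinate of $\bth_c^j$ obeys
\begin{equation}\label{rec}
\begin{aligned}
m^{j+1}&=\alpha m^j+(1-\alpha)g^j,&
\tilde m^{j+1}&=\tilde\alpha\tilde m^j+(1-\tilde\alpha)g^j,\\
s^{j+1}&=\sqrt{\beta(s^j)^2+(1-\beta)(\tilde m^{j+1})^2},\quad&
\theta^{j+1}&=\theta^j+\mu(m^{j+1}-m^j)+\frac{h\,m^{j+1}}{1+\kappa s^{j+1}},
\end{aligned}
\end{equation}
where
\begin{equation}\label{par}
\alpha=\tilde\alpha=\frac{r}{\rho+r},\qquad\mu=\frac1{\rho K},\qquad h=\frac1{\rho K\epsilon},\qquad\kappa=\frac1{\epsilon\sqrt K}.
\end{equation}
We analyze \eqref{rec}, started from zero, for all $\alpha,\tilde\alpha\in[0,1)$, $\mu,\kappa\ge0$ and $h>0$. Taking $\tilde\alpha=\mu=0$ and $\kappa=1/\epsilon$ gives Adam without its start-up bias correction, and also taking $\alpha=0$ gives RMSProp. Taking $\kappa=0$ and $h=\mu$ gives the ADMM of \cite{xu} without the second moment. In all cases $|m^j|,|\tilde m^j|,s^j\le G$.

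\subsection{The second moment as a utility}
Feed \eqref{rec} a single gradient $x$ followed by zeros. Then $s^{i+1}=c_i|x|$, and the total displacement of $\theta$ is $h\,u(x)$, where
\begin{equation}\label{u}
u(x):=\sum_{i\ge0}\frac{(1-\alpha)\alpha^i\,x}{1+\kappa c_i|x|},\qquad
c_i^2:=(1-\beta)(1-\tilde\alpha)^2\sum_{l=0}^i\beta^{i-l}\tilde\alpha^{2l}\in(0,1].
\end{equation}
The function $u$ is odd, increasing and $1$-Lipschitz, and $|u(x)-x|\le\kappa x^2$. If $\kappa>0$, it is strictly concave on $[0,\infty)$, and for $x>0$,
\begin{equation}\label{U}
u(x)<\min\{x,U\},\qquad U:=\frac1\kappa\sum_{i\ge0}\frac{(1-\alpha)\alpha^i}{c_i}\in(0,\infty].
\end{equation}

Suppose that action $a$ is almost always played at $z$, and another action $b$ has a small probability $p$. The logit of $b$ usually receives the small gradient $-pX_z$, on which $u$ is nearly linear. With probability $p$ it receives a gradient close to $X_z$, which $u$ compresses. This suggests defining the \emph{margin}
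\begin{equation}\label{margin}
\Delta_\pi(z,a,b):=\E_\pi[u(X_z)\mid\ba(z)=b]-\E_\pi[X_z\mid\ba(z)=a],\qquad b\ne a.
\end{equation}
It is continuous in $\pi$. Write $\Delta_d(z,b):=\Delta_d(z,d(z),b)$. We call $d$ \emph{absorbing} if $\Delta_d(z,b)<0$ for all $z$ and all $b\ne d(z)$. Note that $u$ is applied to the deviation only.

\subsection{Convergence analysis}
\begin{assumption}\label{ass}
Let $\bar V:=\max_{z,\pi}V_z(\pi)$. For all $d\in\cD$ and $z\in\cZ$: 1) $\PP_d(I_z=1,\,R>\bar V)>0$, and 2) $\Delta_d(z,b)\ne0$ for every $b\ne d(z)$.
\end{assumption}
When $V=0$ and $R\ge0$, the first condition says that every observation can occur, with a positive return, under every allocation. Each $\Delta_d(z,b)$ is then strictly decreasing in $\kappa$. So the second condition holds for all but finitely many $\epsilon$, even if the game has ties.

The following deterministic lemma, proved in Appendix \ref{appA}, says that the responses to separate gradients add up, apart from an interaction between gradients that are close in time.
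\begin{lemma}\label{path}
There are $C,c>0$ and $\gamma\in(0,1)$ such that, whenever all $|g^j|$ and $|m^0|,|\tilde m^0|,s^0$ are at most $G$, recursion \eqref{rec} satisfies $|\theta^{j+1}-\theta^j|\le C$ and
\begin{equation}\label{super}
\Big|\theta^n-\theta^0-h\sum_{j<n}u(g^j)\Big|\le C+C\sum_{j<n}|g^j|H^j,\qquad H^j:=\sum_{l<j}\gamma^{j-l}|g^l|.
\end{equation}
If $g^j\ge0$ for all $j<n$, then $\theta^n-\theta^0\ge c\sum_{j<n}g^j-C$. If $g^j\le0$ for all $j<n$, then $\theta^n-\theta^0\le C$.
\end{lemma}

Our first theorem is proved in Appendix \ref{appB}.
\begin{theorem}\label{main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item For every allocation $d$, we have $\PP(\pi^j\to d)>0$ if and only if $d$ is absorbing.
\item If $V=0$ and $R\ge0$, then $\pi^j$ converges almost surely to an absorbing allocation.
\end{enumerate}
\end{theorem}
In part 2), the true PG therefore vanishes for every $\rho>0$ in spite of the sampling. The set of limits does not depend on $h$ or $\mu$, and it can be much larger than the set of equilibria.

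\begin{corollary}\label{satisfice}
Let Assumption \ref{ass} hold with $V=0$, $R\ge0$ and $\kappa>0$. Every locally optimal allocation is a limit with positive probability. So is every allocation with $\E_d[R\mid I_z=1]\ge U$ for all $z$. For PASM with $\alpha^2<\beta$,
\begin{equation}\label{Ubound}
U\le\frac{\epsilon}{1-\alpha/\sqrt\beta}\sqrt{\frac{K}{1-\beta}}.
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{U} and Assumption \ref{ass}, $\E_{d^{z,b}}[u(R)I_z]$ is smaller than both $\E_{d^{z,b}}[RI_z]$ and $U\,\PP_d(I_z=1)$. With \eqref{dev}, this shows that both kinds of allocation are absorbing. For \eqref{Ubound}, insert $c_i\ge(1-\alpha)\sqrt{(1-\beta)\beta^i}$ into \eqref{U}.
\end{proof}

To remove the distortion, let agent $k$ use $\boldsymbol{g}_k^j/(1+\sqrt{\mathbf{v}^j}/\epsilon)$ in place of $\boldsymbol{g}_k^j$ in \eqref{pasm}, and let the server average $\bth_k^{j+1}+\bla_k^{j+1}/\rho$. We call this \emph{delayed PASM}.
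\begin{corollary}\label{repair}
Let $V=0$ and $R\ge0$. Suppose that part 1) of Assumption \ref{ass} holds and that \eqref{dev} is nonzero whenever $b\neq d(z)$. Then delayed PASM converges almost surely to a locally optimal allocation. So does \eqref{rec} with $\kappa=0$.
\end{corollary}
\begin{proof}
The proof of Theorem \ref{main} uses the recursion only through Lemma \ref{path}. For both methods that lemma holds with $u(x)=x$; see Appendix \ref{appA}. The margin $\Delta_d(z,b)$ then equals \eqref{dev}.
\end{proof}

\section{PASM in large V2X networks}\label{networks}
The bound \eqref{Ubound} grows like $\sqrt K$, whereas a sum of $K$ rates grows like $K$. For fixed hyper-parameters, Corollary \ref{satisfice} thus makes every allocation of a large network a possible limit. It does not say how likely the bad ones are. We now answer this when the step size per link is held fixed. The return is normalized to be an average over the links.

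\begin{assumption}\label{ass2}
We have $V=0$, and the following hold with $M$, $T$ and positive constants $R_-,R_+,L,p_0$ that do not depend on $K$: 1) $R_-\le R\le R_+$; 2) $|\phi(d^{z,b})-\phi(d)|\le L/K$ for all $d,z,b$; 3) the indicators $I_z$ are functions of a channel state $\omega$ that is independent of the actions, and $\PP(I_z=1)\ge p_0$.
\end{assumption}
This describes the sum-rate scenario of \cite{xu} when the agents observe quantized local channel gains, rates are bounded, the average rate stays away from zero, and each link interferes with a bounded number of others.

\begin{theorem}\label{large}
Let Assumption \ref{ass2} hold. Let $\alpha,\tilde\alpha,\beta,h$ and $\kappa>0$ be fixed, and let $\mu$ be bounded in $K$. There are $C,\nu>0$ such that for all large $K$, $\pi^j$ converges almost surely to an allocation $d^\infty$, and
\begin{equation}\label{random}
\E\Big|F(d^\infty)-\frac1{|\cD|}\sum_{d\in\cD}F(d)\Big|\le CK^{-\nu}
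\end{equation}
for every $F:\cD\to\mathbb{R}$ that changes by at most $1/K$ when one entry is changed. In particular,
\[
\E\big|\phi(d^\infty)-\phi(\pi_{\rm unif})\big|\le CLK^{-\nu},
\]
where $\pi_{\rm unif}$ chooses every action uniformly at random.
\end{theorem}
The proof is in Appendix \ref{appC}. It shows that a typical link commits after a number of episodes that does not grow with $K$, and that so few values of the common reward cannot guide a positive fraction of the links.

By \eqref{par}, the theorem applies to PASM with
\[
(\rho,r,\epsilon)=K^{-1/2}(\rho_0,r_0,\epsilon_0).
\]
It also applies with the same $\rho$ and $r$, a fixed $\epsilon$, and the reward $\sqrt K R$. Indeed, multiplying the reward by $\sqrt K$ has the same effect as multiplying $\mu$, $h$ and $\kappa$ by $\sqrt K$. For independent learners that use Adam or RMSProp in the form \eqref{rec}, no hyper-parameter needs to depend on $K$.

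\section{Worked examples}\label{examples}
The statements in this section follow from the theorems. No simulation is involved.

\subsection{Size of the threshold}
For $r=0$ we have $u(x)=x/(1+|x|/U)$ with $U=\epsilon\sqrt{K/(1-\beta)}$. Suppose that $V=0$, each agent has one observation, and returns are positive and deterministic. Then $d$ is absorbing exactly when
\[
\frac1{\phi(d)}-\frac1{\phi(d^{z,b})}<\frac1\epsilon\sqrt{\frac{1-\beta}{K}}\qquad\text{for all }z\text{ and }b\ne d(z).
\]
The experiments in \cite{xu} use $\epsilon=0.01$ and $\beta=0.999$. If $r\le\rho/10$, as their convergence theorem requires, then \eqref{Ubound} gives $U\le0.35\sqrt K$. Their first scenario pays $0.5$ per delivered packet. For $K=24$, four deliveries already exceed $U$, while their random baseline delivers about $80\%$ of the packets. Those experiments use neural policies, so this comparison only indicates the scale of $U$.

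\subsection{A network without interference}
Let $T=1$, give each link one observation, and let $R=K^{-1}\sum_kf(a_k)$, where the rate $f$ takes $M$ distinct positive values. The only Nash allocation puts every link on its best action. By Corollary \ref{repair}, both delayed PASM and ADMM without the second moment reach it almost surely, for every $K$, and earn $\max_af(a)$. By Theorem \ref{large}, the limit of PASM earns $M^{-1}\sum_af(a)+O(K^{-\nu})$ on average. The ratio can be arbitrarily close to $1/M$.

This failure occurs within the parameter range of the convergence theorem in \cite{xu}. Use the reward $\sqrt KR$ and fix $\epsilon\in(1/2,1)$. The objective is separable, so its gradient has Lipschitz constant $l=l_0/\sqrt K$ and entries of size $O(K^{-1/2})$. If $\rho_0\ge10l_0$ and $0<r_0\le l_0$, then $\rho\ge10l$ and $r\le l$, and the entries are below $1-\epsilon$ for large $K$.

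\subsection{An exact baseline}
Subtracting the value of the current policy does not remove the effect. Take one agent with two actions, $\kappa>0$, $V=\phi(\pi)$ and $R=W+\eta\mathbf{1}\{a=2\}$, where $W$ indicates a successful delivery and has mean $w\in(0,1)$. At $\eta=0$ both margins equal
\[
w(1-w)\Big(\frac{u(1-w)}{1-w}-\frac{u(w)}{w}\Big).
\]
By strict concavity this has the sign of $w-1/2$. Now let $\eta>0$ be small. If $w<1/2$, Theorem \ref{main} shows that the policy converges to the worse action with positive probability. If $w>1/2$, it almost surely converges to neither action.

\section{Conclusion}\label{conclusion}
With sampled gradients, the second moment in PASM values a deviation through a concave utility and values the current action at its mean. This comparison determines the possible limits, and in large networks it can reduce the learned allocation to a random one. Delaying the second moment and moving it before the local step removes the spurious limits. Our proofs do not cover neural policies, or the law of the limit when $K$ grows while $\rho$ stays fixed.

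\appendices
\section{Proof of Lemma \ref{path}}\label{appA}
Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line. In this appendix they depend only on $G,\alpha,\tilde\alpha,\beta,h,\kappa$ and an upper bound on $\mu$.
\begin{proof}
Each increment of $\theta$ is at most $(2\mu+h)G$ in absolute value. The terms with $\mu$ telescope, and the contribution of $m^0$ decays geometrically. Unrolling $m$ therefore gives
\begin{equation}\label{unroll}
\Big|\theta^n-\theta^0-h\sum_{j<n}\ \sum_{i<n-j}\frac{(1-\alpha)\alpha^ig^j}{1+\kappa s^{j+i+1}}\Big|\le C.
\end{equation}
The two claims for inputs of one sign follow, with $c=h(1-\alpha)/(1+\kappa G)$.

Fix $\gamma$ with $\max\{\alpha,\tilde\alpha,\sqrt\beta\}<\gamma<1$, so that $c_i\le C\gamma^i$. The number $s^{t+1}$ is the Euclidean norm of the vector with entries $\beta^{(t+1)/2}s^0$ and $\sqrt{(1-\beta)\beta^{t-l}}\,\tilde m^{l+1}$, $0\le l\le t$. This vector is linear in $(s^0,\tilde m^0,g^0,\dots,g^t)$. The part due to $g^l$ has norm $c_{t-l}|g^l|$, and the part due to the initial values has norm at most $C\gamma^t$. By the triangle inequality,
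\begin{equation}\label{tri}
\big|s^{j+i+1}-c_i|g^j|\big|\le C\gamma^{j+i}+C\sum_{l\le j+i,\ l\ne j}\gamma^{j+i-l}|g^l|.
\end{equation}
The map $s\mapsto1/(1+\kappa s)$ is $\kappa$-Lipschitz on $[0,\infty)$, and
\[
\sum_{i\ge\max\{0,l-j\}}\gamma^i\gamma^{j+i-l}=\frac{\gamma^{|j-l|}}{1-\gamma^2}.
\]
Hence replacing $s^{j+i+1}$ by $c_i|g^j|$ in \eqref{unroll} costs at most
\[
C+C\sum_{j,l<n,\ l\ne j}\gamma^{|j-l|}|g^j||g^l|=C+2C\sum_{j<n}|g^j|H^j.
\]
Extending each inner sum to all $i\ge0$ costs at most $hG\sum_{j<n}\alpha^{n-j}\le C$. This proves \eqref{super}.

For delayed PASM, the input of $m=\tilde m$ is $\bar g^j=g^j/(1+\kappa s^j)$, and $\theta^{j+1}=\theta^j+\mu(m^{j+1}-m^j)+hm^{j+1}$ with $h=\mu$. The increments are again bounded, and $|\theta^n-\theta^0-h\sum_{j<n}\bar g^j|\le C$, which gives the claims for inputs of one sign. Since $|\bar g^l|\le|g^l|$, the same triangle inequality gives $s^j\le C\gamma^j+CH^j$. Together with $|\bar g^j-g^j|\le\kappa|g^j|s^j$, this proves \eqref{super} with $u(x)=x$.
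\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}
The variables $(\theta,m,\tilde m,s)$ of all coordinates form a time-homogeneous Markov chain. The estimates below hold uniformly over initial values with $|m|,|\tilde m|,s\le G$, so they can be applied from any finite stopping time. Let $\mathcal{F}_j$ be the history before episode $j$, and $\E_j$ the corresponding conditional expectation. Put
\[
N_\delta(d):=\{\pi:\ \pi(d(z)|z)\ge1-\delta\text{ for all }z\}.
\]
When an observation $z$ and a reference action $a$ are fixed, we write
\[
\theta_b^j=\theta^j(z,b),\quad p_b^j=\pi^j(b|z),\quad q^j=1-p_a^j,\quad S_b^n=\sum_{j<n}p_b^j,\quad\Delta_b^j=\Delta_{\pi^j}(z,a,b).
\]

We use a standard martingale bound. Let $\xi^j$ be $\mathcal{F}_{j+1}$-measurable with $|\xi^j|\le G'$, and let $\zeta'\in(0,1]$. With probability at least $1-2e^{-x}$,
\begin{equation}\label{ville}
\Big|\sum_{j<n}(\xi^j-\E_j\xi^j)\Big|\le\frac{G'x}{\zeta'}+\zeta'\sum_{j<n}\E_j|\xi^j|\qquad\text{for all }n.
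\end{equation}
Indeed, for $t=\pm\zeta'/G'$ we have $\E_je^{t\xi^j}\le\exp(t\E_j\xi^j+t^2G'\E_j|\xi^j|)$, and \eqref{ville} follows from the maximal inequality for nonnegative supermartingales.

\begin{proof}
\emph{1) The logits follow the margins.} We claim that for each $\zeta>0$ there are $\delta\in(0,1/2)$ and $C_0$ with the following property. For any $z$, $a$ and $x\ge1$, with probability at least $1-6Me^{-x}$,
\begin{equation}\label{track}
\begin{aligned}
\Big|\theta_b^n-\theta_b^0-h\sum_{j<n}p_b^j\Delta_b^j\Big|&\le C_0x+\zeta S_b^n\qquad(b\ne a),\\
\Big|\theta_a^n-\theta_a^0+h\sum_{b\ne a}\sum_{j<n}p_b^j\Delta_b^j\Big|&\le C_0x+\zeta\sum_{b\ne a}S_b^n
\end{aligned}
\end{equation}
for every $n$ such that $q^0,\dots,q^{n-1}\le\delta$. The constants depend only on $\zeta$ and the quantities listed in Appendix \ref{appA}. The claim stays true if $\delta$ is decreased.

Let $\mathcal{B}$ be either $\{b\}$ with $b\neq a$, or $\cA\setminus\{a\}$. Set
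\[
p^j=\sum_{b\in\mathcal{B}}p_b^j,\qquad S^n=\sum_{j<n}p^j,\qquad g^j=X_z^j\big(\mathbf{1}\{\ba^j(z)\in\mathcal{B}\}-p^j\big).
\]
In the first case $g^j$ is the input of coordinate $b$. In the second it is the negative of the input of coordinate $a$. We have $\E_j|g^j|\le2Gp^j$ and, since $u$ is odd,
\[
\E_ju(g^j)=\sum_{b\in\mathcal{B}}p_b^j\,\E_j[u((1-p^j)X_z^j)\mid\ba^j(z)=b]-\sum_{b\notin\mathcal{B}}p_b^j\,\E_j[u(p^jX_z^j)\mid\ba^j(z)=b].
\]
Use the Lipschitz property of $u$ in the first sum. In the second, use $|u(y)-y|\le\kappa y^2$ and $p_a^j=1-q^j$. As $p^j\le q^j$, we obtain
\begin{equation}\label{drift}
\Big|\E_ju(g^j)-\sum_{b\in\mathcal{B}}p_b^j\Delta_b^j\Big|\le Cp^jq^j.
\end{equation}
Now apply \eqref{ville} to $u(g^j)$ with a small $\zeta'$, and to $|g^j|$ and $|g^j|H^j$ with parameter $1$. Note that $H^j$ is bounded and $\mathcal{F}_j$-measurable, and that $\sum_{j<n}H^j\le C\sum_{j<n}|g^j|$. For the stated $n$ we get
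\begin{gather*}
\Big|\sum_{j<n}\big(u(g^j)-\E_ju(g^j)\big)\Big|\le\frac{Gx}{\zeta'}+2G\zeta'S^n,\qquad\sum_{j<n}|g^j|\le Gx+4GS^n,\\
\sum_{j<n}|g^j|H^j\le Cx+4G\delta\sum_{j<n}H^j\le Cx+C\delta S^n.
\end{gather*}
By \eqref{super} and \eqref{drift}, the error in \eqref{track} is at most $Cx/\zeta'+C(\zeta'+\delta)S^n$. Choosing $\zeta'$ and $\delta$ small and taking a union bound over the $M$ coordinates proves the claim.

\emph{2) Negative margins trap the policy.} Let $\sigma>0$ and take $\zeta=h\sigma/2$ in step 1. Suppose that $2q^0e^{2C_0x}\le\delta$ and that the event of step 1 occurs. If $q^j\le\delta$ and $\Delta_b^j\le-\sigma$ for all $b\ne a$ and $j<n$, then \eqref{track} gives
\begin{equation}\label{trap}
p_b^n\le e^{\theta_b^n-\theta_a^n}\le2p_b^0\exp\big(2C_0x-h\sigma S_b^n/2\big),\qquad q^n\le2q^0e^{2C_0x}\le\delta.
\end{equation}
By induction, \eqref{trap} holds as long as the margins stay at most $-\sigma$. If they always do, then $p_b^n\to0$. This follows from \eqref{trap} when $S_b^n\to\infty$, and from summability otherwise.

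Let $d$ be absorbing. Choose $\sigma$, and then decrease $\delta$, so that $\Delta_\pi(z,d(z),b)\le-\sigma$ on $N_\delta(d)$ for all $z$ and $b\ne d(z)$. Take $x=\log(12M|\cZ|)$ and run the induction for all $z$ together. We conclude that, for $\delta_1$ small enough,
\begin{equation}\label{stay}
\pi^0\in N_{\delta_1}(d)\quad\Longrightarrow\quad\PP(\pi^j\to d)\ge1/2.
\end{equation}

\emph{3) Other allocations are left along a positive margin.} Suppose that $d$ is not absorbing. We show that there is $\delta'>0$ such that the following holds for all small $\delta_1$. If $\pi^0\in N_{\delta_1}(d)$, then with probability at least $1/2$ there are a finite time $\tau$ and a pair $(z,b)$ with
\begin{equation}\label{exit}
\Delta_d(z,b)>0,\qquad\pi^\tau\in N_{1-\delta'}(d^{z,b}).
\end{equation}
Put
\[
\iota=\min_{z,b}h|\Delta_d(z,b)|>0,\quad\Lambda=\iota+\max_{z,b}h|\Delta_d(z,b)|,\quad Q=\frac{2M\Lambda}{\iota},\quad\zeta=\frac{\iota}{8(1+Q)}.
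\]
Apply step 1 with $\zeta/2$, $a=d(z)$ and $x=\log(12M|\cZ|)$, and set $B=C_0x$. Decrease $\delta$ so that $h|\Delta_\pi(z,d(z),b)-\Delta_d(z,b)|\le\zeta/2$ on $N_\delta(d)$, and so that one update from $N_\delta(d)$ cannot leave $N_{1/2}(d)$. Let $\tau$ be the exit time from $N_\delta(d)$. With probability at least $1/2$, for every $z$ and every finite $n\le\tau$,
\begin{equation}\label{frozen}
|\theta_b^n-\theta_b^0-D_bS_b^n|\le B+\zeta S_b^n\quad(b\neq a),\qquad
\Big|\theta_a^n-\theta_a^0+\sum_{b\ne a}D_bS_b^n\Big|\le B+\zeta\sum_{b\ne a}S_b^n,
\end{equation}
where $D_b=h\Delta_d(z,b)$. We work on this event. Call $b$ \emph{good} if $D_b>0$ and \emph{bad} if $D_b<0$.

First suppose that $\tau=\infty$. Take an observation with a good action $b$. By \eqref{frozen}, $\theta_b^n$ is bounded below. For a bad action $b'$, either $S_{b'}^n$ is bounded, or $\theta_{b'}^n\to-\infty$ and so $p_{b'}^n/p_b^n\to0$. In both cases $S_{b'}^n\le\eta S_b^n+O(1)$ for every $\eta>0$. Hence
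\[
\theta_b^n-\theta_a^n\ge\frac\iota2S_b^n-\Lambda\sum_{b'\text{ bad}}S_{b'}^n-O(1)\ge\frac\iota4S_b^n-O(1).
\]
Since $p_a^n\ge1/2$, this bounds $p_b^n$ away from zero. Then $S_b^n\to\infty$, and the same inequality gives $p_b^n\to\infty$, which is impossible. Thus $\tau<\infty$.

Next take an observation $z$ with $q^\tau>\delta$, and let $b'\ne a$ maximize $p_{b'}^\tau$, so that $p_{b'}^\tau\ge\delta/M$. It is enough to show that $b'$ is good, because \eqref{exit} then holds for $(z,b')$ with $\delta'=\delta/M$. Suppose that $b'$ is bad. Comparing $\theta_{b'}-\theta_a$ at times $0$ and $\tau$ gives
\[
\log\frac{\delta}{2M\delta_1}\le2B-\frac\iota2S_{b'}^\tau+\Lambda\sum_{b\text{ good}}S_b^\tau.
\]
For small $\delta_1$ the left side exceeds $2B$, so $z$ has a good action. Let $b$ be the good action with the largest $S:=S_b^\tau$. Then
\begin{equation}\label{clocks}
S_{b'}^\tau\le QS,\qquad M\Lambda S\ge\log\frac{\delta}{2M\delta_1}-2B.
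\end{equation}
For every $j<\tau$ with $S_b^j\le S/2$, \eqref{frozen} yields
\[
\theta_b^j-\theta_b^\tau\le-\iota S/2+2\zeta S+2B,\qquad\theta_{b'}^j-\theta_{b'}^\tau\ge-2\zeta QS-2B.
\]
Since $p_b^\tau\le p_{b'}^\tau$, it follows that $p_b^j\le e^{4B-\iota S/4}p_{b'}^j$. The sum of $p_b^j$ over these $j$ is the first partial sum that exceeds $S/2$. Therefore $S/2\le e^{4B-\iota S/4}QS$. This bounds $S$ independently of $\delta_1$, which contradicts \eqref{clocks} when $\delta_1$ is small.

\emph{4) Repeating an action makes it dominant.} Fix $\delta',\delta_1\in(0,1)$ and $x_0>0$. Consider one observation with $p_a^0\ge\delta'$, and suppose that $\ba^j(z)=a$ and $X_z^j\ge0$ for all $j<n$. Coordinate $a$ then has the inputs $X_z^jq^j\ge0$, and the other coordinates have nonpositive inputs. By Lemma \ref{path}, the odds $o^j=q^j/(1-q^j)$ satisfy
\begin{equation}\label{odds}
o^n\le o^l\exp\Big(2C-c\sum_{l\le j<n}X_z^jq^j\Big),\qquad l\le n.
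\end{equation}
In particular $p_a^n\ge\delta'':=(1+e^{2C}/\delta')^{-1}$.

Moreover, there is $n_1$ such that $q^n\le\delta_1$ whenever $X_z^j\ge x_0$ in at least $n_1$ of these episodes. To see this, let $\delta_2=\delta_1e^{-2C}/2$. If $q^l\le\delta_2$ for some $l\le n$, then \eqref{odds} gives $o^n\le\delta_1$. Otherwise $o^n\le\exp(2C-cn_1x_0\delta_2)/\delta'$, which is at most $\delta_1$ for large $n_1$.

By Assumption \ref{ass}, there are $x_0,p_1>0$ with $\PP_d(I_z=1,\,R\ge\bar V+x_0)\ge p_1$ for all $d$ and $z$. Let $n_0=n_1|\cZ|$, and assign $n_1$ of the first $n_0$ episodes to each observation. Require that in each of these episodes the table equals $d$, the assigned observation occurs, and $R\ge\bar V+x_0$. If $\pi^0\in N_{1-\delta'}(d)$, each requirement has probability at least $p_1(\delta'')^{|\cZ|}$ given the earlier ones. Hence
\begin{equation}\label{steer}
\pi^0\in N_{1-\delta'}(d)\quad\Longrightarrow\quad\PP\big(\pi^{n_0}\in N_{\delta_1}(d)\big)\ge c>0.
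\end{equation}

\emph{5) Proof of part 1.} Since $\cD$ is finite, we can choose $\delta'\le1/M$ and $\delta_1<\delta'$ so that steps 2 and 3 apply to every allocation. The initial uniform policy lies in $N_{1-\delta'}(d)$ for every $d$. If $d$ is absorbing, \eqref{steer} and \eqref{stay} give $\PP(\pi^j\to d)>0$.

If $d$ is not absorbing, let $E_l$ be the event that $\pi^j\in N_{\delta_1}(d)$ for all $j\ge l$. A policy satisfying \eqref{exit} is outside $N_{\delta_1}(d)$. So on $E_l$ we have $\PP(E_l\mid\mathcal{F}_n)\le1/2$ for all $n\ge l$. L\'evy's zero--one law states that $\PP(E\mid\mathcal{F}_n)\to\mathbf{1}_E$ almost surely for every event $E$ determined by the run. Thus $\PP(E_l)=0$ for all $l$, and $\PP(\pi^j\to d)=0$.

\emph{6) Proof of part 2.} Let $V=0$ and $R\ge0$. Then $u(X_z)\le X_z$, so by \eqref{dev}, $\Delta_d(z,b)>0$ implies $\phi(d^{z,b})>\phi(d)$. Every policy lies in $N_{1-\delta'}(d)$ for some $d$. From there, with probability bounded below, the process reaches $N_{\delta_1}(d)$ and then does one of two things. If $d$ is absorbing, it converges to $d$. Otherwise it reaches $N_{1-\delta'}(d')$ for some $d'$ with $\phi(d')>\phi(d)$. The second case can occur fewer than $|\cD|$ times in a row. Hence the event $E$ of convergence to an absorbing allocation satisfies $\PP(E\mid\mathcal{F}_n)\ge c>0$ for all $n$. L\'evy's law gives $\PP(E)=1$.
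\end{proof}

\section{Proof of Theorem \ref{large}}\label{appC}
All constants in this appendix are independent of $K$ and $F$. Exactly $KT$ observations occur per episode, so $|\cZ|\le KT/p_0$. Let $\bar F$ be the average of $F$ over $\cD$. We use McDiarmid's inequality \cite{mcd} in the following form: if $\ba$ is uniform on $\cD$ and $F$ changes by at most $1/K$ per entry, then
\begin{equation}\label{mcd}
\E\exp\big(t(F(\ba)-\bar F)\big)\le\exp\big(t^2|\cZ|/(8K^2)\big),\qquad t\in\mathbb{R}.
\end{equation}
The union bound over reward sequences in step 3 follows the description-length idea of adaptive data analysis \cite{dwork}.

\begin{proof}
\emph{1) All margins are negative.} Put $\sigma=p_0(R_--u(R_-))/2>0$. The function $x-u(x)$ is nondecreasing. Averaging \eqref{dev} over the other entries of the table therefore gives, for $K\ge L/\sigma$ and every policy $\pi$,
\[
\Delta_\pi(z,a,b)\le\E_\pi[(u(R)-R)I_z\mid\ba(z)=b]+L/K\le-\sigma.
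\]
So Assumption \ref{ass} holds, and $d^\infty$ exists by Theorem \ref{main}. Furthermore, \eqref{trap} now applies to each observation separately, whatever happens at the others, with $\delta$ and $C_0$ independent of $K$.

\emph{2) Each entry is decided early.} Fix $z$ and a large integer $n$. Let $\tau$ be the first time at which $\max_a\pi^j(a|z)\ge1-n^{-1/2}$. Put $x_1=\log(12M)$ and $\delta_1=\delta e^{-2C_0x_1}/2$.

From any state, let $a$ be the most likely action at $z$. Apply the single-observation part of step 4 of Appendix \ref{appB} with $\delta'=1/M$ and $x_0=R_-$. With probability at least $(p_0\delta'')^{n_1}$, the observation occurs and $a$ is played in $n_1$ consecutive episodes, after which $q\le\delta_1$. Count time from there. With probability at least $1/2$, \eqref{trap} holds forever with $x=x_1$, so that $p_b^j\le\exp(-h\sigma S_b^j/2)$ for $b\ne a$. Once $S_b^j$ exceeds $2\log n/(h\sigma)$, every further term is at most $1/n$. Thus $S_b^n\le2\log n/(h\sigma)+2$, and
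\[
\min_{j<n}q^j\le C(\log n)/n\le n^{-1/2}.
\]
Each block of $2n$ episodes therefore reaches the level defining $\tau$ with conditional probability at least $c$. With $J:=2n^2$ we get $\PP(\tau>J)\le(1-c)^n$.

Now apply \eqref{trap} from time $\tau$ with $x=(\log n)/(8C_0)$. Except with probability $6Mn^{-1/(8C_0)}$, the leading action at time $\tau$ equals $d^\infty(z)$ and keeps probability at least $1-2n^{-1/4}$ forever. Consequently, for some $\nu'>0$,
\[
\PP\big(\ba^J(z)\ne d^\infty(z)\big)\le(1-c)^n+6Mn^{-1/(8C_0)}+2n^{-1/4}\le Cn^{-\nu'}.
\]
Summing over $z$ gives
\begin{equation}\label{early}
\E|F(d^\infty)-F(\ba^J)|\le Cn^{-\nu'}.
\end{equation}

\emph{3) Early tables look uniform.} Generate each $\ba^j(z)$ from its own independent uniform seed by inverting the distribution function. For a deterministic sequence $\mathbf{y}=(y^0,\dots,y^{J-1})$ in $[R_-,R_+]$, define an auxiliary run with the same seeds and channel states, in which the update uses $y^j$ in place of $R^j$. Denote its tables by $\ba^j[\mathbf{y}]$.

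Given the channel states, different observations evolve independently in this run. Each starts from zero and has an update rule that treats all actions alike. Hence $\ba^J[\mathbf{y}]$ is exactly uniform on $\cD$. Let $\mathcal{Y}\subset[R_-,R_+]$ be a grid of mesh at most $\eta<1$ with $|\mathcal{Y}|\le C/\eta$. By \eqref{mcd} and the usual bound on a maximum of sub-Gaussian variables,
\begin{equation}\label{union}
\E\max_{\mathbf{y}\in\mathcal{Y}^J}\big|F(\ba^J[\mathbf{y}])-\bar F\big|\le C\sqrt{\frac{\log(2|\mathcal{Y}|^J)}{K}}.
\end{equation}

Let $\hat y^j$ be the true return $R^j$ rounded to $\mathcal{Y}$, and compare the true run with the auxiliary run for $\hat{\mathbf{y}}$. In both runs the policy of episode $j$ is determined before the seeds of that episode are drawn. For given $\ba^j(z)$ and $I_z^j$, the update \eqref{pg}, \eqref{rec} of the variables at $z$ is Lipschitz in those variables and in the return, uniformly in $K$. So there is $C_1>1$ such that, up to time $J$ and as long as the earlier tables agree, the two policies differ entrywise by at most $C_1^J\eta$. A first disagreement in a given episode then has probability at most $|\cZ|M^2C_1^J\eta$. Choosing $\eta=(2C_1)^{-J}K^{-2}$ gives
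\[
\PP(\ba^J\ne\ba^J[\hat{\mathbf{y}}])\le C/K.
\]
Since $|F-\bar F|\le|\cZ|/K\le C$, \eqref{union} implies
\begin{equation}\label{blind}
\E|F(\ba^J)-\bar F|\le\frac CK+C\sqrt{\frac{J(J+\log K)}{K}}.
\end{equation}

\emph{4) Conclusion.} Take $n=\lfloor K^{1/8}\rfloor$, so that $J\le2K^{1/4}$. Adding \eqref{early} and \eqref{blind} proves \eqref{random} with $\nu=\min\{\nu'/8,1/4\}$. The last claim is the case $F=\phi/L$.
\end{proof}

\end{document}
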